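# Universality of the Regularization Paths of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

As the regularization parameter $C$ varies, the solution of a Support Vector Machine (SVM) traces a curve in feature space. We determine which curves can occur on a compact range of $C$, up to arbitrarily small errors. They are exactly the curves satisfying a family of cyclic inequalities, of which the orthogonal decomposition of Pontil and Verri is an equality case. For the linear kernel, one additional input coordinate suffices to obtain them all. For the Gaussian kernel, up to scale and isometry, training points in the plane suffice.

The Gaussian result rests on an exact simulation. Every SVM without offset and with a nonsingular $N\times N$ kernel matrix is reproduced, for all $C$ at once, by an ordinary Gaussian SVM on $O(N^4)$ planar points. Repeated points are allowed, and the reproduction is up to an isometry and constant rescalings of $C$ and of the solution. Finally, on a compact region of input space, every continuous family of decision functions indexed by a compact range of $C$ is uniformly approximated, up to a positive factor, by the Gaussian SVM of a single training set placed outside the region.

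## 1 Introduction

A Support Vector Machine (SVM) learns a decision surface by balancing the width of the margin against the training errors (Cortes and Vapnik 1995). The balance is set by a parameter $C$, so a training set defines a whole family of solutions $w(C)$, its *regularization path*. Pontil and Verri (1998) showed that, barring degeneracies, the positive axis splits into finitely many intervals, on each of which

$$w(C)=w_1+Cw_2,\qquad w_1\cdot w_2=0. \tag{1}$$

Piecewise linearity is the basis of the path algorithm of Hastie et al. (2004). Gärtner, Jaggi, and Maria (2012) found paths with exponentially many pieces, and Carmichael and Marron (2017) described the two ends of the path. Bounds relating solutions at different values of $C$ are used to discard training points safely (Ogawa, Suzuki, and Takeuchi 2013; Wang, Wonka, and Ye 2014).

These works give properties shared by all paths, or particular examples. We ask the converse question: which dependences on $C$ can a training set produce? One might expect special laws for the hinge loss, and further laws for a fixed kernel in low dimension. We obtain three answers.

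1. Up to approximation on compact ranges of $C$, the only laws are the cyclic inequalities obeyed by the path of any convex loss. This holds for the linear kernel with one additional coordinate (Theorem 1), and for the planar Gaussian kernel up to scale and isometry (Theorem 3).
2. The planar Gaussian SVM exactly simulates every offset-free SVM with a nonsingular kernel matrix, whatever its kernel and input dimension. The simulation uses polynomially many points, some repeated. After rescaling, it preserves the multipliers and the geometry of the entire path (Theorem 2).
3. On a compact region away from the training points, the Gaussian decision function can follow any prescribed continuous evolution over a compact range of $C$, up to a positive factor and an arbitrarily small error (Theorem 4).

The cyclic inequalities are Rockafellar's (1966) cyclic monotonicity, whose finite form also underlies convex interpolation (Taylor, Hendrickx, and Glineur 2017). Our contribution is their sufficiency for SVMs. The closest simulation result we know is Jaggi's (2013) equivalence between instances of the Lasso and of the SVM, which, as he notes, does not directly translate their paths. Theorem 2 is similar in spirit to the universality of transportation programs (De Loera and Onn 2006). Theorem 4 extends the universal approximation property of the Gaussian kernel (Steinwart 2001) from single functions to paths of trained machines. The proofs borrow the interpolation lattices of Chung and Yao (1977), the flat limit of kernel interpolation (Driscoll and Fornberg 2002), and approximation by incomplete polynomials (Lorentz 1977).

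Section 2 fixes the notation and collects some tools. Section 3 treats the linear case and then nonlinear kernels. Section 4 discusses the scope of the results. One limit computation is deferred to the Appendix.

## 2 Theoretical overview

### 2.1 Machines with and without offset

Let $K(x,x')=\varphi(x)\cdot\varphi(x')$, where $\varphi$ takes values in a real Hilbert space $H$. A *training set* is a finite list of points $x_i$ with labels $y_i=\pm1$. A point may be repeated, also with different labels. We write $s_+=\max(s,0)$. The SVM solves

**Problem P1.** Minimize $\ \frac12\|w\|^2+C\sum_i(1-y_if(x_i))_+$, where $f(x)=w\cdot\varphi(x)+b$.

The optimal $w=w(C)$ is unique, and we write $f_C$ for an optimal $f$. The Lagrange multipliers satisfy $w=\sum\alpha_iy_i\varphi(x_i)$, $\sum\alpha_iy_i=0$, and $0\le\alpha_i\le C$. A point is a *margin vector* if $0<\alpha_i<C$, and an *error* if $\alpha_i=C$.

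Setting $b=0$ and $z_i=y_i\varphi(x_i)$ gives the machine without offset.

**Problem P2.** Minimize $\ \frac12\|u\|^2+C\sum_i(1-u\cdot z_i)_+$.

Its solution is $u(C)=\sum\alpha_i(C)z_i$, where $\alpha(C)$ maximizes $\sum\alpha_i-\frac12\alpha\cdot G\alpha$ subject to $0\le\alpha_i\le C$, and $G_{ij}=z_i\cdot z_j$. If $G$ is positive definite, it determines $\alpha(C)$.

### 2.2 Paths of convex losses

**Definition 1.** A *loss* is a continuous convex function $L:H\to\mathbb R$. Its *path* is the minimizer $u(C)$ of $\frac12\|u\|^2+CL(u)$.

Both problems above define paths in this sense; in P1 one first minimizes over $b$. Throughout, $I$ is a nonempty compact subset of $(0,\infty)$.

**Lemma 1.** *Let $u(C)$ be the path of $L$.*

*(i) Suppose that a loss $L'$ differs from $L$, up to an additive constant, by at most $\delta<1/(4C)$ on the closed unit ball around $u(C)$. Then its path at $C$ is within $2\sqrt{C\delta}$ of $u(C)$.*

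*(ii) Let $\tilde L$ be a loss on $H\times\mathbb R$ with $\tilde L(v,s)\ge L(v)$ everywhere and equality at $(u(C),s^*)$. For $\kappa>0$, the value $(v,h)$ at $C$ of the path of $\tilde L(v,h/\kappa)$ satisfies*
$$\|v-u(C)\|^2+h^2\le(\kappa s^*)^2.$$

*Proof.* The objective $J(v)=\frac12\|v\|^2+CL(v)$ satisfies $J(v)\ge J(u)+\frac12\|v-u\|^2$, where $u=u(C)$. In (i), the new objective is therefore larger on the sphere of radius $r$ around $u$ than at $u$, whenever $2\sqrt{C\delta}<r\le1$. By convexity its minimizer lies inside that sphere. In (ii), comparison with $(u,\kappa s^*)$ gives $J(v)+\frac12h^2\le J(u)+\frac12(\kappa s^*)^2$. ∎

We use two other standard facts. First, the orthogonal projection onto the span of finitely many independent vectors is a norm-continuous function of those vectors. Second:

**(B)** Let $\mathcal B$ be a closed Euclidean ball with center $G_0$ and radius $\varrho$. A continuous map $\Phi$ on $\mathcal B$ with $\|\Phi(G)-G\|\le\varrho$ takes the value $G_0$.

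This follows by applying Brouwer's fixed point theorem to $G\mapsto G_0+G-\Phi(G)$.

### 2.3 Nonlinear kernels

**Definition 2.** A kernel on $\mathbb R^2$ is *rich* if its feature map is infinitely differentiable near the origin and the partial derivatives $\partial^\beta\varphi(0)$, $|\beta|\ge1$, are linearly independent.

The main example is the Gaussian kernel $K(x,x')=e^{-\|x-x'\|^2/2}$. Other widths reduce to this one by rescaling the input. In any input dimension we identify $v\in H$ with the function $v(x)=v\cdot\varphi(x)$, taking $H$ to be the closed span of the feature points. These functions are analytic, vanish at infinity, and satisfy $|v(x)|\le\|v\|$. The derivatives $\partial^\beta\varphi(0)$ are the Hermite polynomials multiplied by $e^{-\|x\|^2/2}$. Hence the planar Gaussian kernel is rich, and $H$ contains every polynomial times $e^{-\|x\|^2/2}$.

## 3 Mathematical properties of paths

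### 3.1 Cyclic inequalities

For a curve $u:I\to H$, put
$$e(C,C')=\frac{u(C)\cdot\big(u(C')-u(C)\big)}{C}.$$

**Definition 3.** The curve $u$ is *admissible* if, for every finite sequence $C_1,\dots,C_r$ in $I$,
$$e(C_1,C_2)+e(C_2,C_3)+\dots+e(C_r,C_1)\ge0. \tag{2}$$

Every path is admissible. Indeed, $-u(C)/C$ is a subgradient of $L$ at $u(C)$, so $e(C,C')\ge L(u(C))-L(u(C'))$, and these differences cancel around a cycle. On an interval where (1) holds, $e(C,C')=(C'-C)\|w_2\|^2$, so (2) is an equality.

Write $u=u(C)$, $u'=u(C')$, and $\rho=C'/C$. A cycle of length two gives $(u'-u)\cdot(u'-\rho u)\le0$. Thus $u'$ lies in the ball with diameter $[u,\rho u]$, a bound familiar from safe screening. In particular,
$$\|u'-u\|\le|\rho-1|\,\|u\|,\qquad u\cdot u'\ge0. \tag{3}$$
An admissible curve is therefore bounded and continuous on $I$.

**A numerical example.** Longer cycles carry additional information. Let $u(1)=(10,0)$, $u(2)=(15,5)$, and $u(4)=(20,14)$. The three cycles of length two have sums $0$, $1$, and $3.5$. However,
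$$e(1,4)+e(4,2)+e(2,1)=100-56.5-50<0.$$
No SVM has these three solutions, although each pair passes the two-point test.

### 3.2 Holding points on the margin

All our constructions force the decision function to equal $1$ on a finite nonempty set $M$, whose elements we call *pins*. Let $E_M$ be the span of the differences $\varphi(m)-\varphi(m')$ with $m,m'\in M$. Let $P_M$ be the orthogonal projection onto $E_M^\perp$, and set
$$\psi_M(x)=P_M\big(\varphi(x)-\varphi(m)\big).$$
This does not depend on the choice of $m\in M$, and it vanishes on $M$. The component of $w$ in the finite-dimensional space $E_M$ is a linear function of the differences $f(m)-f(m')$. Hence there is a constant $\gamma_M$ such that, for all $(w,b)$,
$$\|w-P_Mw\|\le\gamma_M\Delta,\qquad \Delta=\sum_{m\in M}|f(m)-1|.$$

**Lemma 2.** *Given labeled points $(x_i,y_i)$, assign to each a pin $m_i$, using no pin more than $k$ times. Choose an integer*
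$$r>k+\gamma_M\sum_i\|\varphi(x_i)-\varphi(m_i)\|,$$
*and add $2r$ positive and $r$ negative copies of every pin. For every $C>0$, the solution of P1 has $f_C=1+w(C)\cdot\psi_M$, and $w(C)$ is the path of*
$$\sum_i\big(1-y_i-y_i\,w\cdot\psi_M(x_i)\big)_+ . \tag{4}$$

*Proof.* The copies of a pin $m$ contribute
$$2r(1-f(m))_++r(1+f(m))_+\ \ge\ 2r+r|f(m)-1|,$$
with equality at $f(m)=1$. Replace $w$ by $P_Mw$, and choose the offset so that the new decision function is $\bar f=1+w\cdot\psi_M$. The norm does not increase, and the loss at the pins falls by at least $r\Delta$. At the other points,
$$f(x_i)-\bar f(x_i)=f(m_i)-1+(w-P_Mw)\cdot\big(\varphi(x_i)-\varphi(m_i)\big).$$
If $\Delta>0$, their total loss thus rises by less than $r\Delta$. Every solution consequently has $\Delta=0$.

On such pairs $(w,b)$ the loss is (4) plus a constant, and $w$ ranges over $P_MH$. This last restriction can be dropped, because (4) depends only on $P_Mw$. ∎

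### 3.3 The linear case

We first show that equally weighted hinge losses approximate every admissible curve.

**Lemma 3.** *Let $u$ be admissible on $I$, and let $\varepsilon>0$. There are a subspace $V$ spanned by finitely many values $u(C_1),\dots,u(C_T)$, vectors $z_0,\dots,z_T\in V\times\mathbb R$, and an even integer $c>0$ such that the path of $c\sum_t(1-w\cdot z_t)_+$ is within $\varepsilon$ of $(u(C),0)$ on $I$.*

*Proof.* Choose $C_1,\dots,C_T\in I$ so that every $C\in I$ satisfies $|C/C_t-1|\le\delta$ for some $t$. Put $u_t=u(C_t)$.

Give the directed edge from $j$ to $t$ the length $e(C_j,C_t)$. By (2) there is no negative cycle. The shortest distances $d_t$ from vertex $1$ therefore exist and satisfy $d_t\le d_j+e(C_j,C_t)$. Define
$$\hat L(v)=\max_j\Big(\lambda_j-\frac{u_j\cdot v}{C_j}\Big),\qquad \lambda_j=\lambda-d_j+\frac{\|u_j\|^2}{C_j},$$
with $\lambda$ so large that all $\lambda_j>0$. At $v=u_t$ the $j$th term is $\lambda-d_j-e(C_j,C_t)$, which is largest for $j=t$. Hence $-u_t/C_t$ is a subgradient there, and the path $\hat u$ of $\hat L$ satisfies $\hat u(C_t)=u_t$. This path lies in $V$. By (3), it is within $2\delta\sup_I\|u\|$ of $u$.

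Choose an even integer $c\ge\max_j\lambda_j$ with $c+\hat L(\hat u(C))\ge0$ on $I$. Set
$$\tilde L(v,s)=(c+s)_++\sum_{t=1}^T\frac c{\lambda_t}\Big(\lambda_t-\frac{u_t\cdot v}{C_t}-s\Big)_+ .$$
Then $\tilde L(v,s)\ge c+s+(\hat L(v)-s)_+\ge c+\hat L(v)$, with equality at $v=\hat u(C)$, $s=\hat L(v)$. By Lemma 1(ii), the path of $\tilde L(v,h/\kappa)$ tends uniformly to $(\hat u,0)$ as $\kappa\to0$. This loss has the required form, with
$$z_0=\Big(0,-\frac1{\kappa c}\Big),\qquad z_t=\frac1{\lambda_t}\Big(\frac{u_t}{C_t},\frac1\kappa\Big). \tag{5}$$
Taking $\delta$ and then $\kappa$ small completes the proof. ∎

**Theorem 1.** *A curve $u:I\to\mathbb R^n$ is admissible if and only if, for every $\varepsilon>0$, some training set in $\mathbb R^{n+1}$ has a linear SVM satisfying $\|w(C)-(u(C),0)\|\le\varepsilon$ on $I$.*

*Proof.* The inequalities (2) pass to limits, which gives one direction. For the other, use Lemma 3 and place $c/2$ negative points at each $-2z_t$. Apply Lemma 2 with $M=\{0\}$, so that $\psi_M(x)=x$. The loss (4) is then $c\sum_t(1-w\cdot z_t)_+$. ∎

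### 3.4 Extension to nonlinear kernels

In the linear case we could choose the feature points freely. For a fixed kernel on the plane they are confined to a two-dimensional surface. We now show that projecting away suitable pins restores all the freedom.

#### 3.4.1 Exact simulation

**Theorem 2.** *Let $K$ be rich, let $G_0$ be a positive definite $N\times N$ matrix, and let $\alpha(C)$ be the multipliers of P2 for $G_0$. In any disc around the origin there is a training set of $O(N^4)$ points, counting repetitions, with the following property. There are vectors $z_1,\dots,z_N\in H$ with Gram matrix $G_0$, a positive integer $\Gamma$, and $\Lambda=\sqrt{2\Gamma}$, such that the solution of P1 satisfies*
$$w(\Gamma C)=\Lambda\sum_{i=1}^N\alpha_i(C)\,z_i\qquad\text{for every }C>0.$$
*Moreover, $N$ distinguished training points have multipliers $\Gamma\alpha_1(C),\dots,\Gamma\alpha_N(C)$.*

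In particular, each distinguished point is a margin vector, an error, or not a support vector exactly when its counterpart in P2 is.

Most pins will be the intersection points of an arrangement of lines, shrunk toward the origin. Their effect is described by the next lemma, proved in the Appendix.

**Lemma 4.** *Let $K$ be rich, and let $\nu_j$, $j\in\mathcal J$, be $d+1\ge3$ pairwise linearly independent vectors of $\mathbb R^2$. There are linearly independent vectors $v_j\in H$ with the following property. Choose any affine functions $\ell_j(x)=\nu_j\cdot x+c_j$ such that no three of the lines $\ell_j=0$ meet. Let $M_0$ be the set of their pairwise intersections. As $\tau\to0$,*
$$\tau^{-d}\psi_{\tau M_0}(\tau x)\longrightarrow\Psi(x)=\sum_jv_j\prod_{l\ne j}\ell_l(x), \tag{6}$$
*together with first derivatives, uniformly on bounded sets. For small $\tau$ the points $\varphi(\tau m)$, $m\in M_0$, are affinely independent.*

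Note that the $v_j$ do not depend on the constants $c_j$. We need two consequences of the formula for $\Psi$. Away from the lines,
$$\Psi(x)=\Big(\prod_l\ell_l(x)\Big)\sum_j\frac{v_j}{\ell_j(x)}. \tag{7}$$
At the intersection $m$ of lines $j$ and $j'$, we have $\Psi(m)=0$, and the derivative along $\xi\in\mathbb R^2$ is
$$\partial_\xi\Psi(m)=\Big(\prod_{l\ne j,j'}\ell_l(m)\Big)\big((\nu_{j'}\cdot\xi)\,v_j+(\nu_j\cdot\xi)\,v_{j'}\big). \tag{8}$$
As a function of $\xi$, this is a linear bijection onto the span of $v_j$ and $v_{j'}$.

*Proof of Theorem 2.* Let $\mathcal B$ be a closed ball of positive definite symmetric matrices, with center $G_0$ and radius $\varrho>0$. For each $G\in\mathcal B$ we construct points, continuously in $G$, whose rescaled projected features have a Gram matrix within $\varrho$ of $G$. There are four approximations. Each is uniform on $\mathcal B$ and is allowed an error $\varrho/4$. Fact (B) then removes the error.

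*Step 1: linear relations.* Use $d+1=N^2+2N$ indices, divided into groups. Group $0$ consists of $k=1,\dots,N$. For $1\le i\le N$, group $i$ consists of the pairs $(i,k)$ with $k=0,\dots,N$. Fix the $\nu_j$, and hence the $v_j$.

Let $R_0$ be the projection onto the orthogonal complement of all the $v_{ik}$. The vectors $R_0v_1,\dots,R_0v_N$ are independent. Call their Gram matrix $\Theta$, and put $B=G^{1/2}\Theta^{-1/2}$, so that $B\Theta B^{\mathsf T}=G$. For $1\le i,k\le N$ define
$$a_i=\sum_{k=0}^Nv_{ik},\qquad a_{ik}=v_{ik}-\kappa B_{ik}v_k .$$
These vectors are independent for every $\kappa$. Indeed, $v_{i0}$ occurs only in $a_i$, and among the remaining vectors $v_{ik}$ occurs only in $a_{ik}$.

Let $R$ be the projection onto their orthogonal complement. From $Ra_i=Ra_{ik}=0$ we get
$$\kappa^{-1}Rv_{i0}=-\sum_kB_{ik}Rv_k.$$
As $\kappa\to0$ we have $R\to R_0$, so the Gram matrix of the vectors $\kappa^{-1}Rv_{i0}$ tends to $G$. Fix a sufficiently small $\kappa>0$.

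*Step 2: one point for each relation.* Choose $o_0,\dots,o_N\in\mathbb R^2$ with $\nu_j\cdot(o_i-o_{i'})\ne0$ for all $j$ and all $i\ne i'$. For $j$ in group $i$, put
$$\ell_j(x)=\nu_j\cdot(x-o_i)+\eta .$$
For $i\ge1$, the vector $\eta\sum_jv_j/\ell_j(o_i)$ tends to $a_i$ as $\eta\to0$. By (7), a multiple of $\Psi(o_i)$ is thus as close to $a_i$ as we wish. Fix $\eta$, and perturb the constant terms slightly so that no three lines meet. The resulting arrangement does not depend on $G$.

Let $m_{ik}$ be the intersection of lines $(i,k)$ and $k$. By (8), there is a vector $\xi_{ik}$, continuous in $G$, with $\partial_{\xi_{ik}}\Psi(m_{ik})=a_{ik}$. For $o_{ik}=m_{ik}+\delta\xi_{ik}$ we have $\Psi(o_{ik})/\delta\to a_{ik}$ as $\delta\to0$.

Let $M_1$ consist of the points $o_i$ and $o_{ik}$, $1\le i,k\le N$. Make the preceding approximations fine enough that the vectors $\Psi(o)$, $o\in M_1$, are independent and the projection $R'$ onto their orthogonal complement is close to $R$. Finally, let $m_i$ be the intersection of lines $(i,0)$ and $(i,1)$. By (8), choose $\xi_i$ with $\partial_{\xi_i}\Psi(m_i)=v_{i0}/\kappa$. The vectors $R'\partial_{\xi_i}\Psi(m_i)$ then have a Gram matrix close to $G$.

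*Step 3: shrinking.* Take $M=\tau(M_0\cup M_1)$. The space $E_M$ is the orthogonal sum of $E_{\tau M_0}$ and the span of the vectors $\psi_{\tau M_0}(\tau o)$, $o\in M_1$. Hence $\psi_M=R_\tau\psi_{\tau M_0}$, where $R_\tau$ projects onto the orthogonal complement of the latter span. By Lemma 4 those vectors are independent for small $\tau$, and $R_\tau\to R'$. It follows that
$$\tau^{1-d}\,\partial_{\xi_i}\psi_M(\tau m_i)\longrightarrow R'\partial_{\xi_i}\Psi(m_i).$$
Fix a sufficiently small $\tau$, with $M$ inside the given disc. The points $\varphi(m)$, $m\in M$, are affinely independent and continuous in $G$. So $P_M$ is continuous in $G$, and $\gamma_M$ can be taken bounded on $\mathcal B$.

*Step 4: the distinguished points.* Set
$$x_i=\tau m_i-\frac{2\tau^{1-d}}{\Lambda}\,\xi_i,\qquad z_i=-\frac\Lambda2\,\psi_M(x_i).$$
As $\Lambda\to\infty$, $z_i$ tends to $\tau^{1-d}\partial_{\xi_i}\psi_M(\tau m_i)$. Choose a large $\Lambda$, with $\Gamma=\Lambda^2/2$ an integer, so that for all $G\in\mathcal B$:

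- the Gram matrix $\Phi(G)$ of the $z_i$ is within $\varrho$ of $G$;
- the $x_i$ lie in the given disc;
- $\gamma_M\sum_i\|\varphi(x_i)-\varphi(\tau m_i)\|<1$.

The map $\Phi$ is continuous. By (B), we may fix $G\in\mathcal B$ with $\Phi(G)=G_0$.

Give each $x_i$ the label $-1$. The pins $\tau m_i$ are distinct, so Lemma 2 applies with $k=1$ and $r=2$. Substituting $w=\Lambda u$ in (4), the objective at parameter $\Gamma C$ becomes
$$\tfrac12\|w\|^2+\Gamma C\sum_i\big(2+w\cdot\psi_M(x_i)\big)_+=\Lambda^2\Big(\tfrac12\|u\|^2+C\sum_i(1-u\cdot z_i)_+\Big).$$
This proves the formula for $w(\Gamma C)$.

Now apply $P_M$ to the expansion of $w$ in training points, and use the equality constraint on the multipliers. The pins drop out, leaving $w=(2/\Lambda)\sum_i\alpha'_iz_i$, where $\alpha_i'$ is the multiplier of $x_i$. Independence of the $z_i$ gives $\alpha_i'=\Gamma\alpha_i(C)$.

The training set has $6|M|+N$ points, and $|M|=\binom{N^2+2N}{2}+N^2+N$. ∎

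A machine with offset, both labels present, and any kernel matrix can be simulated approximately on $I$ with the same number of points. Apply Lemma 1(ii) with $s=b$, which is bounded on $I$, to replace it by P2 for the vectors $y_i(\varphi(x_i),1/\kappa)$. Then make these vectors independent by a small perturbation into additional coordinates, and use Lemma 1(i). The number of points does not grow with the accuracy.

#### 3.4.2 Characterization

A curve is determined up to a linear isometry of its span by its inner products. We state the result in those terms.

**Theorem 3.** *Let $K$ be a rich kernel, for example the planar Gaussian kernel. A curve $u$ from $I$ into a Hilbert space is admissible if and only if, for every $\varepsilon>0$, there are a planar training set and $\Lambda>0$ such that the solution of P1 satisfies*
$$\big|\Lambda^{-2}\,w(C)\cdot w(C')-u(C)\cdot u(C')\big|\le\varepsilon\qquad\text{for all }C,C'\in I. \tag{9}$$
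*One can take $\varepsilon=0$ if $I$ is finite, the vectors $u(C)$ are independent, and (2) is strict for every cycle of two or more distinct values.*

*Proof.* The inequalities (2) are homogeneous and linear in the inner products, so (9) for all $\varepsilon$ implies admissibility.

Conversely, apply Lemma 3. Regard its $T+1$ vectors as elements of $\mathbb R^{T+1}$, and perturb them to be independent. By Lemma 1(i), the path changes arbitrarily little. It is now the solution of P2 at parameter $cC$, so Theorem 2 reproduces it at parameter $\Gamma cC$. Repeating every training point $\Gamma c$ times restores the parameter $C$ and gives (9).

For the last assertion, let $U_0$ be the Gram matrix of the vectors $u(C)$. Every cycle decomposes into simple cycles, of which there are finitely many. Thus all symmetric matrices $U$ in a small closed ball around $U_0$ are positive definite and describe admissible curves. Represent these curves by the columns of $U^{1/2}$.

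Perform the construction of Lemma 3 with $\{C_1,\dots,C_T\}=I$, using the same $\lambda,c,\kappa$ throughout the ball. The distances $d_t$ are minima of finitely many continuous functions of $U$, so the vectors (5) are continuous in $U$. They are also independent, because the $u_t$ are. The Gram matrix of the resulting solutions is continuous in $U$ by Lemma 1(i), and uniformly close to $U$ for small $\kappa$. By (B), it equals $U_0$ for some $U$. Theorem 2, followed by repetition of the points, introduces no further error. ∎

Thus the path of any convex loss in any dimension is, in the sense of (9), a limit of planar Gaussian SVM paths. For finitely many values of $C$, admissibility can be checked by testing a graph for negative cycles.

### 3.5 The decision surface in input space

By (3), the normal of a linear SVM never turns through more than a right angle. The same law holds in the Gaussian feature space, but it places no restriction on what is observed in a compact region.

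**Theorem 4.** *Let $K$ be the Gaussian kernel on $\mathbb R^n$, $n\ge1$. Let $I\subset(0,\infty)$ be a compact interval, $A\subset\mathbb R^n$ a compact set, and $F:I\times A\to\mathbb R$ a continuous function. For every $\varepsilon>0$ there are a training set, contained in a ball of radius $\varepsilon$ disjoint from $A$, and a constant $\Lambda>0$ such that*
$$\big|\Lambda^{-1}f_C(x)-F(C,x)\big|\le\varepsilon\qquad\text{on }I\times A.$$

*Proof.* Write $x=(t,x')$ and $\varphi(x)=\varphi_1(t)\otimes\varphi_2(x')$, omitting the second factor if $n=1$. Place the origin so far from $A$ that $|t/t_0-1|\le1/20$ on $A$ for some $t_0>2\varepsilon$. All training points will be near the origin. Each approximation below can be made arbitrarily accurate once the preceding choices are fixed.

*Step 1: a convenient form of $F$.* Put $\sigma=t^2/t_0^2-1$, so that $|\sigma|\le1/8$ on $A$. By analyticity, the vectors $\varphi_2(y)$ with $y$ in any small ball span a dense subspace of their feature space. Together with the Weierstrass theorem, this lets us approximate $F(C,x)/C$ by a finite sum of terms
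$$a(C)\;t\,q(\sigma)\,e^{-t^2/2}\;e^{-\|x'-y\|^2/2},$$
where $a$ and $q$ are polynomials and $y$ belongs to a finite set $Y$ near the origin.

Let $S_j$ be the Taylor polynomial of degree $j$ of $(1+\sigma)^{-l}$. Cauchy's estimate on $|\sigma|=1/2$ gives
$$\big|(1+\sigma)^lS_j(\sigma)-1\big|\le(9/4)^l\,4^{-j}\qquad\text{for }|\sigma|\le1/8.$$
With $j=l-2-\deg q$, this tends to zero as $l\to\infty$. Fix a large $l$, put $p=2l$, and replace each $q$ by $(1+\sigma)^lS_jq$. Each polynomial $t\,q(\sigma)$ is now odd in $t$, divisible by $t^p$, and of degree at most $2p-3$.

For every $y\in Y$, add the term $-\eta C\,t^{2p-1}e^{-t^2/2}e^{-\|x'-y\|^2/2}$, with $\eta>0$ very small. Expanding in Hermite polynomials, we obtain a curve
$$h(C)=\sum_{y\in Y}h_y(C)\otimes\varphi_2(y),\qquad h_y(C)=\sum_{j\text{ odd},\ j\le2p-1}\beta_{yj}(C)\,\varphi_1^{(j)}(0),$$
such that $Ch(C)$ approximates $F(C,\cdot)$ on $A$. The $\beta_{yj}$ are polynomials, and $\beta_{y,2p-1}(C)=-\eta C$. Each $h_y(C)$ vanishes to order at least $p$ at $t=0$.

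*Step 2: expansion at the pins.* Let $t_k=k\tau$ for $k=1,\dots,p$, and let $M=\{t_1,\dots,t_p\}\times Y$. Write $P=P_M$, $\psi=\psi_M$, and $\zeta_m=\partial_t\psi(m)$.

The Hermite interpolant of $\varphi_1$ at the $t_k$, of degree at most $2p-1$, is
$$\sum_kA_k(t)\,\varphi_1(t_k)+\sum_k\tau B_k(t/\tau)\,\varphi_1'(t_k),$$
where
$$\sum_kA_k=1,\qquad B_k(t)=(t-k)\prod_{k'\ne k}\Big(\frac{t-k'}{k-k'}\Big)^2 .$$
Its derivatives at $0$ of order at most $2p-1$ tend to those of $\varphi_1$ as $\tau\to0$. Substitute them for the $\varphi_1^{(j)}(0)$ in $h(C)$, and call the result $\tilde h(C)$.

For $j\ge1$ the numbers $A_k^{(j)}(0)$ sum to zero, so $P$ annihilates the corresponding terms. Hence
$$P\tilde h(C)=\sum_{m\in M}r_m(C)\,\zeta_m,\qquad r_{(t_k,y)}(C)=\sum_j\beta_{yj}(C)\,\tau^{1-j}B_k^{(j)}(0).$$
The leading coefficient of $B_k$ is positive, and the term $j=2p-1$ dominates the derivative in $C$ as $\tau\to0$. Therefore, for small $\tau$,
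$$r_m'(C)<0\qquad\text{for all }m\in M,\ C\in I. \tag{10}$$

By divided differences, the span of the $\varphi_1(t_k)$ tends to the span of the $\varphi_1^{(j)}(0)$ with $j<p$. Every $h_y(C)$ is orthogonal to the latter. Thus the projection of $h(C)$ onto $E_M$ tends to zero, and $P\tilde h(C)\to h(C)$ uniformly on $I$. The values of $h(C)$ at the pins also tend to zero. We can therefore fix $\tau\le t_0/(2p)$ so that (10) holds and
$$u_0(C)=C\sum_mr_m(C)\,\zeta_m$$
has $u_0(C)\cdot\psi(x)$ uniformly close to $F(C,x)$.

*Step 3: a convex loss.* Choose a polynomial $Q$ with $Q(t_k)=0$ and $Q'(t_k)=1$ for all $k$. For a large integer $D$, let
$$g(x)=Q(t)\,\big(4(1-t/t_0)\big)^{2D}e^{-\|x\|^2/2}.$$
This function belongs to $H$ and vanishes on $M$, so $Pg=g$ and $g\cdot\psi(x)=g(x)$. As $D\to\infty$, it tends to zero uniformly on $A$, while $g\cdot\zeta_m=\partial_tg(m)\to+\infty$ at every pin.

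Fix $D$ large and put $u(C)=u_0(C)+Cg$. Then $u(C)\cdot\psi(x)$ still approximates $F$. In addition, each function $s_m(C)=u(C)\cdot\zeta_m$ is strictly increasing and at least $1+\|\zeta_m\|$ on $I$.

By (10), there are differentiable convex functions $\chi_m:\mathbb R\to\mathbb R$ with $\chi_m'(s_m(C))=-r_m(C)$. The loss
$$L(v)=\sum_m\chi_m(v\cdot\zeta_m)-g\cdot v$$
satisfies $u(C)+C\nabla L(u(C))=0$. Its path on $I$ is therefore $u$.

*Step 4: the training set.* Use Lemma 2, choosing $r$ after all other points, and substitute $w=\Lambda v$. A point $x$ with label $\pm1$ contributes
$$\Lambda^{-2}\big(1\mp1\mp\Lambda\,v\cdot\psi(x)\big)_+ \tag{11}$$
to the loss whose path is $w(C)/\Lambda$. We approximate $L$, up to a constant, by sums of such terms on the bounded set $\mathcal N$ of vectors within distance $1$ of $u(I)$.

On a bounded interval, $\chi_m$ is uniformly approximated by convex polygonal functions with no corner at zero. Each of these is a constant plus finitely many terms $c(1+\theta s)_+$ with $c>0$. A corner at $s_0$ uses $\theta=-1/s_0$, and the remaining linear part uses a $\theta$ whose corner lies outside the interval. To obtain the term $c(1+\theta\,v\cdot\zeta_m)_+$, place $\lfloor c\Lambda^2/2\rfloor$ negative points at $m+(2\theta/\Lambda,0)$. By (11), their contribution converges to that term uniformly on $\mathcal N$ as $\Lambda\to\infty$.

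It remains to obtain $-g\cdot v$. Fix a pin $m$. The derivatives $\partial^\beta\psi(m)$, $|\beta|\ge1$, span a dense subspace of $PH$. Indeed, an element of $PH$ orthogonal to all of them is a constant function by analyticity, and hence zero. So we may replace $g$ in the loss by a finite combination $\tilde g$ of these derivatives, of order at most $j$.

Since $\mathcal N$ is bounded and $v\cdot\zeta_m\ge1$ on it, there are an open ball of vectors $\xi$ and a constant $\delta>0$ such that
$$-2+\delta\le v\cdot\partial_\xi\psi(m)\le-\delta\qquad\text{for all }v\in\mathcal N .$$
Choose in this ball nodes $\xi_k$ for polynomial interpolation of degree $j$, and set $x_k=m+\xi_k/\Lambda$. Interpolation and Taylor's formula give real coefficients $b_k(\Lambda)$ with
$$\sum_kb_k(\Lambda)\,\psi(x_k)\longrightarrow\tilde g .$$
For large $\Lambda$ we have $-2<\Lambda v\cdot\psi(x_k)<0$ on $\mathcal N$. Thus (11) is affine on $\mathcal N$ for either label. Place $\lfloor\Lambda|b_k|\rfloor$ points at $x_k$, with label $\operatorname{sign}b_k$. The number of nodes is fixed, so the rounding error tends to zero. Up to a constant, their contribution tends to $-\tilde g\cdot v$.

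By Lemma 1(i), $w(C)/\Lambda$ can therefore be made uniformly close to $u(C)$. Finally, Lemma 2 gives
$$\Lambda^{-1}f_C(x)=\Lambda^{-1}+\Lambda^{-1}w(C)\cdot\psi(x),$$
and $\|\psi(x)\|\le2$. This proves the theorem. ∎

To read this in terms of labels, take disjoint nonempty compact sets $S_+,S_-\subset I\times\mathbb R^n$, and let $F=\operatorname{dist}(\cdot,S_-)-\operatorname{dist}(\cdot,S_+)$. One training set then has $f_C(x)>0$ throughout $S_+$ and $f_C(x)<0$ throughout $S_-$. In particular, a fixed validation set can receive any prescribed finite sequence of labelings as $C$ crosses an arbitrarily short interval.

Repeated points are not essential to the approximate statements. Moving all points slightly changes the loss, after minimization over $b$, by at most a small multiple of $\|w\|$, so Lemma 1(i) applies. The optimal offsets remain bounded on $I$ because both labels occur. Any limit of them is optimal for the original set, whose offset is unique and continuous in $C$ by Lemma 2. Hence Theorems 1 and 4, and Theorem 3 with $\varepsilon>0$, also hold with distinct training points.

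## 4 Conclusions

The orthogonal decomposition (1) is an equality case of the cyclic inequalities (2). On compact ranges of $C$, these inequalities describe all limits of SVM paths. A linear machine approximates every admissible curve with one additional coordinate. A Gaussian machine does so, up to scale and isometry, with planar inputs. Consequently, any closed, scale-invariant condition on the inner products of solutions that holds for all planar Gaussian SVMs holds for every convex loss.

For offset-free machines with nonsingular kernel matrices, the planar simulation is exact for all $C$ and has polynomial size. In input space, the restrictions disappear on compact regions away from the training points: the Gaussian decision function can approximate any continuous evolution up to scale.

The constructions use very close points of opposite labels, and they do not describe typical samples. We have not bounded the precision of the coordinates or the factor $\Gamma$ in Theorem 2, nor the size of the training set in Theorem 4. Theorem 3 describes the closure of the set of paths, with exact attainment only under its stated strictness conditions. Two questions remain open here: whether Theorem 3 holds for the Gaussian kernel on the line, and which curves in Theorem 1 can be obtained without the additional coordinate.

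## Appendix

We prove Lemma 4. The set $M_0$ has $d(d+1)/2$ points, which is the dimension of the space of planar polynomials of degree at most $d-1$. The polynomial $\prod_{l\ne j,j'}\ell_l$ vanishes at every point of $M_0$ except the intersection of lines $j$ and $j'$. Interpolation of degree at most $d-1$ on $M_0$ therefore has a unique solution, as observed by Chung and Yao (1977). Denote the interpolation operator by $\mathcal I$, also for $H$-valued functions.

Put $\varphi_\tau(x)=\varphi(\tau x)$, and let
$$T_k(x)=\sum_{|\beta|=k}\frac{x^\beta}{\beta!}\,\partial^\beta\varphi(0).$$
Taylor's formula gives $\varphi_\tau=\sum_{k\le d}\tau^kT_k+O(\tau^{d+1})$, together with first derivatives, on bounded sets. Since $\mathcal I$ fixes $T_0,\dots,T_{d-1}$,
$$\tau^{-d}(\varphi_\tau-\mathcal I\varphi_\tau)\longrightarrow T_d-\mathcal IT_d \tag{12}$$
in the same sense.

The Lagrange polynomials sum to one. Hence $\mathcal I\varphi_\tau(x)-\varphi_\tau(m)$ belongs to $E_{\tau M_0}$ for all $x$ and all $m\in M_0$. This has two consequences. First,
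$$\psi_{\tau M_0}(\tau x)=P_{\tau M_0}\big(\varphi_\tau-\mathcal I\varphi_\tau\big)(x). \tag{13}$$
Second, the nonconstant coefficients of the polynomial $\mathcal I\varphi_\tau$ lie in $E_{\tau M_0}$. They span this space, because the polynomial agrees with $\varphi_\tau$ on $M_0$.

For $1\le|\beta|\le d-1$, the coefficient of $x^\beta$ in $\mathcal I\varphi_\tau$ is
$$\tau^{|\beta|}\,\partial^\beta\varphi(0)/\beta!+O(\tau^d).$$
After division by $\tau^{|\beta|}$, these $|M_0|-1$ coefficients converge to an independent family. This proves the affine independence assertion. It also shows that $P_{\tau M_0}$ converges in norm to the projection $P_0$ onto the orthogonal complement of the $\partial^\beta\varphi(0)$ with $1\le|\beta|\le d-1$. By (12) and (13), the left side of (6) converges to $P_0(T_d-\mathcal IT_d)$.

It remains to identify this limit. The $d+1$ forms $\prod_{l\ne j}(\nu_l\cdot x)$ are independent, as one sees by evaluating them at a nonzero vector perpendicular to each $\nu_j$. They are thus a basis of the homogeneous planar polynomials of degree $d$. Define the vectors $v_j$ by
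$$P_0T_d(x)=\sum_jv_j\prod_{l\ne j}(\nu_l\cdot x).$$
They do not depend on the $c_j$. They are independent because, by richness, the $d+1$ monomial coefficients of $P_0T_d$ are independent. The difference
$$P_0(T_d-\mathcal IT_d)-\sum_jv_j\prod_{l\ne j}\ell_l$$
has degree at most $d-1$ and vanishes on $M_0$. It is therefore zero, which proves (6). ∎
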